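# EXPONENTIAL COMPLEXITY AND NONCONVERGENCE OF TRUST REGION ALGORITHMS WHEN THE HESSIAN IS LIPSCHITZ CONTINUOUS BUT UNBOUNDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shultz, Schnabel, and Byrd proved that a broad family of trust region algorithms drives the gradient to zero when the objective is bounded below and its Hessian is bounded. We determine what remains of this result when the Hessian is instead Lipschitz continuous, the assumption under which cubic regularization reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations. We use exact Hessians, the standard radius update, and any deterministic step that satisfies their Cauchy decrease condition together with either their negative curvature condition or their Newton step condition. If the radius is capped, then for given bounds on the Lipschitz constant, the initial Hessian, and the initial gap in function value, the worst-case number of iterations is $\exp(\Theta(\varepsilon^{-2}))$, already in two variables. If the radius is not capped, the gradient norms can tend to infinity. For the optimal step we also give explicit analytic functions on which divergence of the gradient (without a cap) and logarithmic decay (with a cap) occur from every starting point.

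**1. Introduction.** We study trust region algorithms for the problem

$$\min_{z\in R^n} f(z), \tag{1.1}$$

where $f$ is bounded below and has a Lipschitz continuous Hessian. On this class, the cubic regularization method of Nesterov and Polyak [2006] finds a point with gradient norm below $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations. The classical trust region method is usually credited with $O(\varepsilon^{-2})$ iterations (Gratton, Sartenaer, and Toint [2008]). That bound, however, assumes a bounded Hessian, and so does the convergence theorem of Shultz, Schnabel, and Byrd [1985]. We ask how much depends on this assumption.

Shultz, Schnabel, and Byrd place three conditions on the step. Condition 1, a Cauchy decrease, gives $g_k\to0$. Condition 2, on the use of negative curvature, adds second order stationarity. Condition 3, that the Newton step is taken when it fits, adds quadratic convergence.

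In the first part of the paper we show that each of the last two conditions is very costly when the Hessian is unbounded. Take exact Hessians, the standard radius update, and any deterministic step satisfying Condition 1 and one of Conditions 2 and 3. With radii capped at $\bar\Delta$ and a fixed bound on the initial Hessian, the worst-case number of iterations is

$$\exp\big(\Theta(L\bar\Delta F/\varepsilon^{2})\big),$$

where $L$ is the Lipschitz constant and $F$ the initial gap. With no cap, $\|g_k\|$ can tend to infinity. We also find the exact growth rate of the radii at which convergence is lost. In contrast, the best step along the gradient, which satisfies only Condition 1, needs $O(\varepsilon^{-3})$ iterations with or without a cap.

In the second part we show that such behavior does not require a function fitted to the iterates. For the optimal step we give two closed-form examples that work for every starting point and all parameter values. In the first there is no cap and $\|g_k\|$ grows in proportion to $k$. In the second there is a cap and $\|g_k\|$ decays like $(\log k)^{-b}$, for any chosen $b\in(\frac12,1)$.

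The largest earlier lower bound that we know for exact Hessians, given a bound on the initial Hessian, has order $\varepsilon^{-2}$; see Cartis, Gould, and Toint [2010], [2017]. The closest construction is the "Newton chain" of Jiang, Marumo, Jiang, and Takeda [2026]. It follows a valley of constant curvature $B$ for about $BF/\varepsilon^2$ Newton steps, so it is long only if the initial Hessian is large. Our local model for Condition 3 is essentially theirs. What is new is the growth of the curvature along the run, the treatment of arbitrary steps satisfying Condition 2, and the explicit examples.

A separate line of work keeps the gradient Lipschitz continuous and lets the *model* Hessians grow. Powell [1975], [1984] and Toint [1988] prove convergence in that setting, and our upper bound adapts Powell's argument. Leconte and Orban [2023] and Diouane, Habiboullah, and Orban [2024] give sharp complexity bounds, the latter an exponential one for linear growth. Their slow runs are caused by inaccurate models. Ours use the exact Taylor model.

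Section 2 describes the algorithms and proves the upper bounds. Section 3 contains an interpolation lemma, which is used in § 4 for the lower bounds. The explicit examples are in § 5.

Our notation is as follows.

$\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

$\mathcal F(L)$ is the set of $C^2$ functions that are bounded below and whose Hessian has Lipschitz constant $L$.

$f_k$, $g_k$, $H_k$ are the value, gradient, and Hessian of $f$ at the iterate $z_k$. In the plane, $z=(x,y)$.

$\lambda_1(B)$ is the least eigenvalue of the symmetric matrix $B$.

$a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all large $k$.

**2. The algorithms and an upper bound.** In this section we recall the family of algorithms and show what survives of its first order theory.

A *step function* is a map $p=p(g,B,\Delta)$ with $\|p\|\le\Delta$. Its predicted reduction is $\mathrm{pred}=-g^Tp-\frac12p^TBp$. The three conditions are the following, with constants $c_1,c_2\in(0,1]$ independent of $g$, $B$, and $\Delta$.

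*Condition* 1. $\mathrm{pred}\ge c_1\|g\|\min\{\Delta,\|g\|/\|B\|\}$.

*Condition* 2. $\mathrm{pred}\ge c_2|\lambda_1(B)|\Delta^2$ whenever $\lambda_1(B)<0$.

*Condition* 3. $p=-B^{-1}g$ whenever $B$ is positive definite and $\|B^{-1}g\|\le\Delta$.

An *optimal step* maximizes pred over the ball and satisfies all three. The *best gradient step* maximizes pred over the multiples of $g$ in the ball and satisfies Condition 1. The indefinite line search and indefinite dogleg steps of Shultz, Schnabel, and Byrd [1985] were designed to satisfy Conditions 1 and 2.

We always take $B=H_k$. Write $p_k(\Delta)$ and $\mathrm{pred}_k(\Delta)$ for the step and predicted reduction at $z_k$, and put

$$\mathrm{ared}_k(\Delta)=f_k-f(z_k+p_k(\Delta)),\qquad \rho_k(\Delta)=\frac{\mathrm{ared}_k(\Delta)}{\mathrm{pred}_k(\Delta)}.$$

A run stops if the predicted reduction is zero. For $f\in\mathcal F(L)$, Taylor's theorem gives

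$$|\mathrm{ared}_k(\Delta)-\mathrm{pred}_k(\Delta)|\le L\Delta^3/6. \tag{2.1}$$

The general schema of Shultz, Schnabel, and Byrd is then as follows.

ALGORITHM 2.1. Let $\eta_1,\eta_2,\gamma_1\in(0,1)$, $\Delta_0>0$, and $z_1$ be given. For $k=1,2,\dots$, set $z_{k+1}=z_k+p_k$, where $p_k=p_k(\Delta_k)$, $\rho_k(\Delta_k)\ge\eta_1$, and at least one of the following holds:

(a) $\Delta_k\ge\Delta_{k-1}$;

(b) $k>1$, $H_{k-1}$ is positive definite, and $\Delta_k\ge\|H_{k-1}^{-1}g_{k-1}\|$;

(c) $\rho_j(\Delta)<\eta_2$ for some iteration $j\in\{k-1,k\}$ and some $\Delta\le\Delta_k/\gamma_1$.

Its standard instance (see Conn, Gould, and Toint [2000]) is the next algorithm.

ALGORITHM 2.2. Let $0<\eta_1\le\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\Delta_0<\infty$, and a cap $\bar\Delta\in[\Delta_0,\infty]$ be given. Start with $\Delta=\Delta_0$. For $k=1,2,\dots$:

(1) While $\rho_k(\Delta)<\eta_1$, replace $\Delta$ by $\gamma_1\Delta$.

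(2) Set $\Delta_k=\Delta$ and $z_{k+1}=z_k+p_k(\Delta_k)$.

(3) If $\rho_k(\Delta_k)\ge\eta_2$, replace $\Delta$ by $\min\{\gamma_2\Delta,\bar\Delta\}$.

With $\bar\Delta=\infty$, step (3) is the forced expansion that Shultz, Schnabel, and Byrd [1985, Theorem 3.1] use to make every limit point second order stationary.

THEOREM 2.3. *Apply Algorithm* 2.1, *with a step satisfying Condition* 1, *to $f\in\mathcal F(L)$. Let $F\ge f_1-\inf f$ and $\beta\ge\max\{\|H_1\|,L\Delta_0\}$, and put*

$$M_k=\beta+L\sum_{j<k}\|p_j\|,\qquad e_k=\min\{L\Delta_0^2,\|g_1\|,\dots,\|g_k\|\}.$$

*There is a constant $C_0$, depending only on $c_1,\eta_1,\eta_2,\gamma_1$, for which the following hold. In* II *and* III *we suppose that $0<\varepsilon\le L\Delta_0^2$ and $\|g_k\|\ge\varepsilon$ for $k=1,\dots,N$.*

I. $\sum_k e_k^2/M_k\le C_0F$.

II. *If $\Delta_k\le\bar\Delta<\infty$ for all $k$, then*

$$N\le\frac{\beta}{L\bar\Delta}\left(\exp\Big(\frac{C_0L\bar\Delta F}{\varepsilon^2}\Big)-1\right).$$

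III. *If the best gradient step is used, then $N\le C_0F\varepsilon^{-2}\big(\beta+2LF/(\eta_1\varepsilon)\big)$.*

*Proof of* I. We need only consider indices with $e_k>0$. Put $\xi=\sqrt{c_1(1-\eta_2)}$. The sequence $e_k/M_k$ is nonincreasing and at most $\Delta_0$, and $\|H_j\|\le M_k$ for $j\le k$. If $j\le k$ and $\Delta\le\xi e_k/M_k$, then $\mathrm{pred}_j(\Delta)\ge c_1e_k\Delta$. Hence, by (2.1),

$$|\rho_j(\Delta)-1|\le\frac{L\Delta^2}{6c_1e_k}\le\frac{\xi^2L\Delta_0}{6c_1M_k}<1-\eta_2.$$

So alternative (c) implies $\Delta_k\ge\gamma_1\xi e_k/M_k$. Alternative (b) implies $\Delta_k\ge e_k/M_k$. By induction, using (a), we have $\Delta_k\ge\gamma_1\xi e_k/M_k$ in all cases. Therefore

$$f_k-f_{k+1}\ge\eta_1c_1\gamma_1\xi\,e_k^2/M_k,$$

and we sum over $k$.

*Proof of* II. Here $M_k\le\beta+L\bar\Delta(k-1)$, so $\sum_{k\le N}1/M_k\ge(L\bar\Delta)^{-1}\log(1+L\bar\Delta N/\beta)$. Apply I.

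*Proof of* III. The best gradient step satisfies $p^TBp\le-g^Tp$, so $\mathrm{pred}\ge\frac12\|g\|\|p\|$. Thus $\sum_{j\le N}\|p_j\|\le2F/(\eta_1\varepsilon)$. This bounds $M_N$, and I applies. □

**3. A valley whose curvature grows.** We now prepare the functions used in the lower bounds. The function $\frac12y^2\|z\|$ is nonnegative and has a Lipschitz continuous Hessian, and its curvature across the positive $x$-axis is $x$. Far along this valley, a gradient of size $\varepsilon$ across the axis is therefore worth only about $\varepsilon^2/x$ in function value. The lemma below patches prescribed Taylor models into the valley, in the manner of Whitney [1934].

LEMMA 3.1. *There is an absolute constant $L_0\ge2$ with the following property. Let $0<\delta_1\le\delta_2\le\cdots$. Suppose that points $z_k=(x_k,y_k)$, numbers $f_k$, vectors $g_k$, and symmetric matrices $H_k$ satisfy*

$$x_1\ge5\delta_1,\qquad x_{k+1}-x_k\ge5\delta_{k+1}, \tag{3.1}$$

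$$x_k|y_k|\le\delta_k^2,\quad \|g_k\|\le\delta_k^2,\quad \|H_k-\mathrm{diag}(0,x_k)\|\le\delta_k,\quad 0\le f_k-f_{k+1}\le\delta_{k+1}^3. \tag{3.2}$$

*Put $q_k(p)=g_k^Tp+\frac12p^TH_kp$. Then there is a $C^\infty$ function $f$ on $R^2$, with $L_0$-Lipschitz Hessian, that has value $f_k$, gradient $g_k$, and Hessian $H_k$ at each $z_k$, and satisfies*

$$\inf f\ge\inf_k\Big(f_k+\min_{\|p\|\le3\delta_k}q_k(p)\Big). \tag{3.3}$$

*Proof.* All constants in this proof are absolute. Fix a smooth $\chi:R^2\to[0,1]$ that equals 1 for $\|z\|\le\frac32$ and is supported in $\|z\|<2$. Let

$$P(z)=\tfrac12\big(1-\chi(z/\delta_1)\big)y^2\|z\|.$$

This function is smooth and nonnegative. By homogeneity, its third derivatives are bounded independently of $\delta_1$.

Let $D_k$ be the disc of radius $2\delta_k$ about $\bar z_k=(x_k,0)$. By (3.1), these discs are disjoint from each other and from the disc $\|z\|\le2\delta_1$. At $\bar z_k$, the function $P$ has value 0, gradient 0, and Hessian $\mathrm{diag}(0,x_k)$.

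Put $E_k(z)=q_k(z-z_k)-P(z)$. Since $x_k\ge5\delta_k$, (3.2) gives $|y_k|\le\delta_k/5$ and $\|H_k\|\le2x_k$. So at $\bar z_k$,

$$|E_k|\le\delta_k^3,\qquad\|\nabla E_k\|\le3\delta_k^2,\qquad\|\nabla^2E_k\|\le\delta_k.$$

The third derivatives of $E_k$ are bounded, so its derivatives of order $j\le3$ are $O(\delta_k^{3-j})$ on $D_k$. With $\chi_k(z)=\chi((z-\bar z_k)/\delta_k)$, it follows that $\chi_kE_k$ has bounded third derivatives.

Next let $\psi$ be a smooth nonincreasing function equal to $f_k$ on $[x_k-2\delta_k,x_k+2\delta_k]$ and to $f_1$ left of $x_1$. The gap after the $k$th interval has length at least $\delta_{k+1}$, and the drop across it is at most $\delta_{k+1}^3$. Rescaling one fixed transition function therefore keeps $\psi'''$ bounded. Define

$$f(z)=\psi(x)+P(z)+\sum_k\chi_k(z)E_k(z).$$

The sum is locally finite with disjoint supports, so $f$ is smooth with bounded third derivatives. On $D_k$,

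$$f=f_k+(1-\chi_k)P+\chi_k\,q_k(z-z_k),$$

and $\chi_k=1$ near $z_k$. Outside the discs, $f\ge\inf_kf_k$. This proves the interpolation property and (3.3). □

**4. Lower bounds for the whole family.** In this section we prove a converse to part I of Theorem 2.3. Given radii $0<d_1\le d_2\le\cdots$, put

$$d_0=d_1,\qquad R_k=d_0+\cdots+d_{k-1}.$$

Either of Conditions 2 and 3 can be used to force a long step down the valley at every iteration. Under Condition 2 the step still has considerable freedom. We must therefore also tilt each model so that it steers the next iterate back toward the axis.

THEOREM 4.1. *Let $p$ be a step function on $R^2$ satisfying Condition* 2 *or Condition* 3. *There are constants $c_0,C_1>0$, depending only on $c_2$ in the first case and absolute in the second, with the following property. Let $L>0$ and $0<d_1\le d_2\le\cdots$, and suppose that*

$$0<\varepsilon_k\le c_0Ld_{k-1}^2,\qquad S=\sum_{k\ge1}\frac{\varepsilon_k^2}{LR_k}<\infty.$$

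*Then there are a $C^\infty$ function $f\in\mathcal F(L)$ and a point $z_1$, with $\|H_1\|\le Ld_1$ and $f_1-\inf f\le C_1S$, such that the iteration $z_{k+1}=z_k+p(g_k,H_k,d_k)$ satisfies*

$$\rho_k(d_k)=1\quad\text{and}\quad\|g_k\|\ge\varepsilon_k\qquad\text{for all }k.$$

*Proof.* For $m>0$, the step function $p(mg,mB,\Delta)$ satisfies the same conditions as $p$, with the same constants. By scaling $f$ we may thus assume $L=L_0$.

Let $a=1$ under Condition 3, and $a=c_2/6$ under Condition 2. Assume $\varepsilon_k\le\theta d_{k-1}^2$, where $\theta\le a^3/16$ will be fixed at the end.

Start from $z_1=(d_0,0)$ and $f_1=0$. Given $z_k$, we will choose $g_k$ and $H_k$. We then set $z_{k+1}=z_k+p_k$ and $f_{k+1}=f_k+q_k(p_k)$, where $p_k=p(g_k,H_k,d_k)$. We show by induction that $q_k(p_k)<0$ and

$$x_{k+1}-x_k\ge ad_k,\qquad \min_{\|p\|\le d_k}q_k(p)\ge-\frac{\varepsilon_k^2}{ax_k}, \tag{4.1}$$

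$$(x_k+2d_{k-1})|y_k|\le16a^{-3}\theta d_{k-1}^2. \tag{4.2}$$

Inequality (4.2) holds for $k=1$. At stage $k$, drop the subscript and write $d'=d_{k-1}$. The induction hypothesis gives $x\ge aR_k\ge ad'$ and $|y|\le d'\le d$.

*Under Condition* 3, take

$$H=\begin{pmatrix}2\varepsilon^2/(xd^2)&-\varepsilon/d\\-\varepsilon/d&x\end{pmatrix},\qquad g=\begin{pmatrix}-2\varepsilon^2/(xd)\\\varepsilon\end{pmatrix}.$$

Then $H$ is positive definite and the Newton step is $(d,0)$. So this step is taken, and it achieves the optimal reduction $\varepsilon^2/x$. Every $y_k$ is zero, and (4.1) and (4.2) hold.

*Under Condition* 2, define $g$ and $H$ through the model. For $p=(s,t)$, let

$$q(p)=-\sigma\big(ds+\tfrac12s^2\big)+\varepsilon w+\tfrac12xw^2,\qquad w=t+\frac yd\,s,\qquad \sigma=\frac{\varepsilon^2}{3axd^2}.$$

That is,

$$H=\begin{pmatrix}-\sigma+xy^2/d^2&xy/d\\xy/d&x\end{pmatrix},\qquad g=\begin{pmatrix}-\sigma d+\varepsilon y/d\\\varepsilon\end{pmatrix}.$$

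Completing the square gives

$$-q(p)=\sigma\big(ds+\tfrac12s^2\big)+\frac{\varepsilon^2}{2x}-\frac x2\Big(w+\frac\varepsilon x\Big)^2.$$

For $|s|\le d$ this is at most $\frac32\sigma d^2+\varepsilon^2/(2x)\le\varepsilon^2/(ax)$, which is the second part of (4.1).

The direction $(1,-y/d)$ shows that $\lambda_1(H)\le-\sigma/2$. By Condition 2, the step actually taken has $-q(p)\ge3a\sigma d^2=\varepsilon^2/x$. Thus

$$\sigma s\big(d+\tfrac12s\big)\ge\frac{\varepsilon^2}{2x}+\frac x2\Big(w+\frac\varepsilon x\Big)^2.$$

Since $|s|\le d$, this forces $s>0$, and the left side is then at most $\frac32\sigma ds$. We conclude that

$$ad\le s\le d,\qquad|w|\le(1+a^{-1/2})\frac\varepsilon x\le\frac{2\varepsilon}{ax}.$$

This completes (4.1).

To advance (4.2), note that $d^2/(x+2d)$ increases with $d$, so $(x+2d)|y|\le16a^{-3}\theta d^2$. The new ordinate is $y_{k+1}=(1-s/d)y+w$. We have

$$\Big(1-\frac sd\Big)\frac{x+s+2d}{x+2d}\le\Big(1-\frac sd\Big)\Big(1+\frac s{2d}\Big)\le1-\frac a2,$$

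$$(x+s+2d)|w|\le\frac{2\theta d'^2}{a}\Big(1+\frac{3d}{ad'}\Big)\le\frac{8\theta d^2}{a^2}.$$

Consequently

$$(x_{k+1}+2d)|y_{k+1}|\le\Big(1-\frac a2\Big)\frac{16\theta d^2}{a^3}+\frac{8\theta d^2}{a^2}=\frac{16\theta d^2}{a^3},$$

which is (4.2) at stage $k+1$.

*In both cases* we now apply Lemma 3.1 with $\delta_k=ad_{k-1}/5$. Condition (3.1) follows from (4.1). By (4.1), (4.2), and the inequalities $\varepsilon\le\theta d'^2$, $x\ge ad'$, and $|y|\le d'\le d$, there is a constant $C$ depending only on $a$ such that

$$x|y|\le C\theta d'^2,\quad\|g\|\le C\theta d'^2,\quad\|H-\mathrm{diag}(0,x)\|\le C\theta d',\quad f_k-f_{k+1}\le C\theta d'^3.$$

So (3.2) holds once $\theta$ is small enough in terms of $a$. Fix such a $\theta$ and put $c_0=\theta/L_0$.

On the resulting function the iteration generates exactly the points $z_k$, and every ratio is 1. The second component of $g_k$ is $\varepsilon_k$, and $\|H_1\|\le2d_1\le L_0d_1$. Finally, since $3\delta_k\le d_k$, (3.3) and (4.1) give

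$$f_1-\inf f\le\sum_k\frac{\varepsilon_k^2}{ax_k}\le\frac{L_0}{a^2}\,S.\qquad\square$$

Under Condition 3, one function serves for all step functions. Under Condition 2 the function depends on the step function, and this is where determinism is used.

Say that an instance of Algorithm 2.1 has the nondecreasing *radius schedule* $\{d_k\}$ if $\Delta_k\le d_k$ on every run, with equality as long as $\rho_j(d_j)=1$ for all $j\le k$. Algorithm 2.2 has the schedule $d_k=\min\{\gamma_2^{k-1}\Delta_0,\bar\Delta\}$. Letting the cap increase with $k$ gives intermediate schedules.

THEOREM 4.2. *Let $n=2$ and $L>0$. Let the step function satisfy Condition* 1 *and at least one of Conditions* 2 *and* 3.

I. *Consider Algorithm* 2.2 *with $\bar\Delta<\infty$. Fix $F>0$ and $\beta\ge L\Delta_0$. Let $N(\varepsilon)$ be the largest number of consecutive initial iterates with $\|g_k\|\ge\varepsilon$, over all $f\in\mathcal F(L)$ and $z_1$ with $f_1-\inf f\le F$ and $\|H_1\|\le\beta$. Then for all sufficiently small $\varepsilon$,*

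$$\exp\Big(\frac{L\bar\Delta F}{4C_1\varepsilon^2}\Big)\le N(\varepsilon)\le\exp\Big(\frac{2C_0L\bar\Delta F}{\varepsilon^2}\Big).$$

II. *Consider Algorithm* 2.2 *with $\bar\Delta=\infty$. For some $f\in\mathcal F(L)$ and $z_1$, $\|g_k\|$ is at least a positive multiple of $\gamma_2^{k/2}/k$ for all $k$.*

III. *Consider an instance of Algorithm* 2.1 *with radius schedule $\{d_k\}$. If $\sum1/R_k=\infty$, then every infinite run on a function in $\mathcal F(L)$ has $\liminf\|g_k\|=0$, although some run has $\limsup\|g_k\|>0$. If $\sum1/R_k<\infty$, then some run has $\|g_k\|\to\infty$.*

*Proof.* In each part, the algorithm reproduces the iteration of Theorem 4.1 on the function constructed there, because every ratio is 1.

*Proof of* I. The upper bound follows from part II of Theorem 2.3. For the lower bound, $d_k=\bar\Delta$ for all large $k$, so

$$\sum_{k\le N}1/R_k=(\log N)/\bar\Delta+O(1).$$

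Let $N=\lceil\exp(L\bar\Delta F/(4C_1\varepsilon^2))\rceil$. Take $\varepsilon_k=\varepsilon$ for $k\le N$, and take the later $\varepsilon_k$ so small that they at most double $S$. Then $C_1S\le F/2+O(\varepsilon^2)\le F$ for small $\varepsilon$, and Theorem 4.1 applies.

*Proof of* II. Here $R_k\asymp d_{k-1}\asymp\gamma_2^k$. Take $\varepsilon_k$ to be a small multiple of $\gamma_2^{k/2}/k$.

*Proof of* III. Suppose the series diverges. On any run $M_k=O(R_k)$, so part I of Theorem 2.3 gives $e_k\to0$. The same argument applies to the run starting at any $z_m$, with $\Delta_m$ in place of $\Delta_0$. Hence $\liminf\|g_k\|=0$.

For the second claim, take $\varepsilon_k=c_0Ld_1^2$ when $k$ is a power of 2, and $\varepsilon_k=c_0Ld_1^2/k$ otherwise. Since $R_k\ge kd_1$, we have $S<\infty$.

If the series converges, then $d_k\to\infty$. We may then let $\varepsilon_k$ tend to infinity slowly enough that both hypotheses of Theorem 4.1 hold. □

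For example, radii growing like $\log k$ preserve $\liminf\|g_k\|=0$, while radii growing like $(\log k)^{1+\delta}$, $\delta>0$, do not. For the optimal step, two variables are necessary. In one variable it is the best gradient step whenever $g\ne0$, so part III of Theorem 2.3 applies.

The lower bounds concern the step and the classical ratio test in combination. Hamad and Hinder [2024] allow optimal steps but add a gradient term to the denominator of the ratio, and they obtain the order $\varepsilon^{-3/2}$ on $\mathcal F(L)$. By Theorem 4.2, the worst-case gain from such a change is exponential.

**5. Two explicit examples.** We finish with functions that are not fitted to any particular run. Throughout this section Algorithm 2.2 is used with optimal steps, ties being broken arbitrarily. Both functions have the form

$$f=\phi+\tfrac12h^2,\qquad\phi>0.$$

THEOREM 5.1. *Let $r=(1+x^2+y^2)^{1/2}$ and*

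$$\phi=\big(\sqrt{1+x^2}-x\big)^{1/2},\qquad h=y\sqrt r-1.$$

*Then $f$ is analytic and has a Lipschitz continuous Hessian. If $\bar\Delta=\infty$, then for every starting point and all values of the other parameters,*

$$\|g_k\|\asymp k.$$

THEOREM 5.2. *Let $\frac12<b<1$, $r=(9+x^2+y^2)^{1/2}$, $\Theta=(\log r)^{1-b}/(1-b)$, and*

$$\phi=(\log r)^{1/2-b},\qquad h=\sqrt r\,(y\cos\Theta-x\sin\Theta).$$

*Then $f$ is analytic and has a Lipschitz continuous Hessian. If $\bar\Delta<\infty$, then for every starting point and all values of the other parameters,*

$$\|g_k\|=\big(\tfrac12+o(1)\big)\bar\Delta^2(\log k)^{-b}.$$

In both examples, the derivatives of $h$ of order $j$ are $O(r^{3/2-j})$, and the second and third derivatives of $\phi$ are bounded. Hence $f$ has bounded third derivatives and $\|H\|=O(r)$. For the second example we use polar coordinates $(\varrho,\vartheta)$, in which

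$$h=W\sin\psi,\qquad W=\varrho\sqrt r,\qquad\psi=\vartheta-\Theta.$$

The proofs rest on two lemmas. The first sends the iterates down the valley $h=0$.

LEMMA 5.3. *In both examples every run is infinite and $f_k\to0$.*

*Proof.* Let $\pi(z,\Delta)$ be the optimal predicted reduction at $z$. An optimal step for radius 1 has $g^Tp\le0$, and scaling it shows that

$$\pi(z,\Delta)\ge\min\{1,\Delta^2\}\,\pi(z,1). \tag{5.1}$$

The function $\pi(z,1)$ is continuous. It vanishes only where $g=0$ and $H$ is positive semidefinite, and we claim that there is no such point.

In the first example $h_y\ge\sqrt r$. So $f_y=0$ forces $h=0$, and then $f_x=\phi'<0$.

In the second example, away from the origin, $f_\vartheta=0$ forces $\sin\psi=0$ or $\cos\psi=0$. In the former case $f_\varrho=\phi_\varrho<0$. In the latter, $f_\varrho\ge r\varrho-\varrho/r>0$. At the origin, $H$ is a negative definite matrix plus a matrix of rank one, so it has a negative eigenvalue.

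This proves the claim. By (2.1) and (5.1), every iteration ends with an accepted step.

Now suppose that $f_k\ge t>0$ for all $k$, and consider the set where $t\le f\le f_1$. On it $h$ is bounded. In the first example, $y$ is also bounded and $x$ is bounded below. As $r\to\infty$ in this set, $\phi$ and $\nabla\phi$ tend to zero, so eventually $h^2\ge t$. Moreover $\|\nabla h\|\ge(1-o(1))\sqrt r$; in the second example this holds because $\sin\psi\to0$. Thus $\|g\|$ is at least a multiple of $\sqrt r$, while $\|H\|=O(r)$.

Condition 1 now bounds $\pi(z,1)$ away from zero for large $r$, and compactness does so on the rest of the set. By (2.1) and (5.1), all radii below a fixed level are accepted. So $\Delta_k$, and with it $f_k-f_{k+1}$, is bounded away from zero. This is impossible. □

The second lemma bounds an optimal step in terms of the reduction it predicts.

LEMMA 5.4. *Let $q(u,v)=-a_1u+a_2u^2+a_3v+\frac12a_4v^2+a_5uv$, where $a_1,a_4\in[1/K,K]$ and $|a_2|\le K(1+|a_3|)$. Suppose that $(u,v)$ minimizes $q$ on the ellipse $u^2/U^2+v^2/V^2\le1$, where $V\ge U>0$, and that $|u|\le1$. Then*

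$$(1+|a_3|)|u|+v^2\le C\,|q(u,v)|,$$

*where $C$ depends only on $K$.*

*Proof.* If $|a_3|\ge1$, the feasible point $(0,-\mathrm{sgn}(a_3)|u|/K)$ has $q\le-|a_3||u|/(2K)$. If $|a_3|<1$, the feasible point $(|u|/(4K^2),0)$ has $q\le-|u|/(8K^3)$. This bounds $(1+|a_3|)|u|$, and hence $|q(u,0)|$, by a multiple of $|q(u,v)|$.

Also, $v$ minimizes the strongly convex function $q(u,\cdot)$ on an interval containing 0. Therefore $v^2/(2K)\le q(u,0)-q(u,v)$. □

We use the following notation in both proofs. Fix a large $k$ and drop the subscript. The symbols $O$ and $o$ refer to $k\to\infty$ and are uniform over the trial radii considered.

Let $\mu=\|\nabla h\|$ and $\nu=\nabla h/\mu$. Let $\tau$ be the unit vector orthogonal to $\nu$ along which $\phi$ decreases. Write a step as

$$p=s\tau+(v/\mu)\nu,\qquad\text{so that}\qquad\|p\|^2=s^2+v^2/\mu^2,\quad v=\nabla h^Tp.$$

Put $\Phi=\nabla\phi^Tp+\frac12p^T\nabla^2\phi\,p$ and $Q=\frac12p^T\nabla^2h\,p$, and define remainders by

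$$h(z+p)=h+v+Q+T,\qquad\phi(z+p)=\phi+\Phi+T'.$$

The model $q=-\mathrm{pred}$ and its error are then

$$q=\Phi+hv+\tfrac12v^2+hQ, \tag{5.2}$$

$$\mathrm{pred}-\mathrm{ared}=T'+vQ+(h+v)T+\tfrac12(Q+T)^2. \tag{5.3}$$

For an optimal step there is an $\alpha\ge0$ such that $(H+\alpha I)p=-g$, $H+\alpha I$ is positive semidefinite, and $\alpha(\Delta-\|p\|)=0$ (Moré and Sorensen [1983]). In particular,

$$q_s+\alpha s=0,\qquad q_v+\alpha v/\mu^2=0,\qquad\mathrm{pred}\ge\tfrac12\alpha\Delta^2. \tag{5.4}$$

By Lemma 5.3, $h_k\to0$, $\phi_k\to0$, and the accepted steps have $\mathrm{pred}\to0$.

*Proof of Theorem* 5.1. Here $x\to\infty$ and $y\sqrt x\to1$. Put $\theta=\phi^{1/3}$ and $u=s/x$. Then

$$x\asymp\theta^{-6},\qquad h_x=(\tfrac12+o(1))/x,\qquad h_y=(1+o(1))\sqrt x,\qquad\mu\asymp\theta^{-3}.$$

Write the trial point as $z+p=(xX,\,Y/\sqrt x)$. Then

$$X=1+u,\qquad Y=1-\tfrac12u+v, \tag{5.5}$$

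up to errors $o(1)$ in the coefficients of these affine functions. In these variables,

$$h(z+p)=Y(X^2+x^{-2}+Y^2x^{-3})^{1/4}-1\to Y\sqrt X-1,\qquad\phi(z+p)/\theta^3\to X^{-1/2},$$

with all derivatives, uniformly near $(1,1)$. Again up to errors $o(1)$ in the coefficients, it follows that

$$Q=-\tfrac38u^2+\tfrac12uv,\qquad\Phi/\theta^3=-\tfrac12u+\tfrac38u^2. \tag{5.6}$$

For small $u$ and $v$, both $T$ and $T'/\theta^3$ are $O(|u|^3+|v|^3)$.

*Step* 1: *short steps are very successful.* Consider an optimal step with $|u|\le\kappa\theta$, where $\kappa\le1$. Since $q\le0$, (5.2) gives $v=o(1)$. Lemma 5.4 applies to $q/\theta^4$ in the variables $(u/\theta,v/\theta^2)$, with $a_3=h/\theta^2+o(1)$. It yields

$$\theta^3|u|+\theta|h||u|+v^2=O(\mathrm{pred}),$$

with a constant independent of $\kappa$. In particular $u^4=O(\kappa^3\,\mathrm{pred})$. By (5.3),

$$|\mathrm{pred}-\mathrm{ared}|=O(|v|u^2+u^4)+o(\mathrm{pred})=\big(O(\kappa^{3/2})+o(1)\big)\mathrm{pred}.$$

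Fix $\kappa$ small and put $D_k=\kappa\theta_kx_k$. For large $k$, every radius at most $D_k$ then gives $\rho_k\ge\eta_2$. Hence

$$\Delta_{k+1}\ge\min\{\gamma_2\Delta_k,\ D_k,\ \gamma_1D_{k+1}\}. \tag{5.7}$$

Since $D_k\to\infty$, we get $\Delta_k\to\infty$.

*Step* 2: *accepted steps have $u\to0$.* From now on $p$ is the accepted step. By (5.4), $\alpha=o(1)$, and the second equation there gives

$$h+v=O(\theta^3)+O(|h|+\theta^3)(|u|+|v|). \tag{5.8}$$

Thus $v=o(1+|u|)$. At the next iterate, $X>0$ and $Y\sqrt X=y_{k+1}\sqrt{x_{k+1}}\to1$. By (5.5), $u$ is bounded, and each of its limit points $\bar u$ lies in $[-1,2]$ and satisfies $(1-\bar u/2)^2(1+\bar u)=1$. This equation is $\bar u^2(\bar u-3)=0$, so $u\to0$.

It follows that $\theta_{k+1}/\theta_k\to1$ and $v=O(|h|+\theta^3)$. By (5.6) and (5.8),

$$h_{k+1}=-\big(\tfrac38+o(1)\big)u^2+O(|h||u|+h^2+\theta^3). \tag{5.9}$$

In particular,

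$$|u|=O\big(|h_{k+1}|^{1/2}+|h|+\theta^{3/2}\big). \tag{5.10}$$

*Step* 3: *upper bounds on $h$ and $u$.* The step $(u,v)=(0,-h)$ is feasible, so $\mathrm{pred}\ge h^2/3-O(\theta^6)$. Also $\phi_k-\phi_{k+1}=O(\theta^3(|u|+|v|))$. The acceptance test and (5.10) therefore give

$$h_{k+1}^2\le\big(1-\tfrac23\eta_1\big)h^2+O\big(\theta^3|h_{k+1}|^{1/2}+\theta^3|h|+\theta^{9/2}\big).$$

For any fixed $\delta>0$, Young's inequality bounds the last term by $\delta h_{k+1}^2+\delta h^2+O(\theta^4)$. Taking $\delta$ small, we obtain

$$h_{k+1}^2\le\big(1-\tfrac13\eta_1\big)h_k^2+O(\theta_k^4).$$

Since $\theta_{k+1}/\theta_k\to1$, this implies $h=O(\theta^2)$. Then $v=O(\theta^2)$, and $u=O(\theta)$ by (5.10).

*Step* 4: *a lower bound on $u$.* The part of $q$ that is odd in $u$ is now $-(\frac12+o(1))\theta^3u$. Since $(-u,v)$ is also feasible, we must have $u\ge0$.

If $\alpha=0$, then $q_s=0$ reads $(\frac12+o(1))\theta^3=O(\theta^2u)$, so $u$ is at least a multiple of $\theta$.

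If $\alpha>0$, then $\|p\|=\Delta_k$. By (5.7) and $D_{k+1}/D_k\to1$, the ratio $\Delta_k/D_k$ is bounded away from zero. As $v/\mu\to0$, again $u$ is at least a multiple of $\theta$.

We have shown that $u\asymp\theta\asymp x^{-1/6}$. Hence $x_{k+1}^{1/6}-x_k^{1/6}\asymp1$, and so $\theta_k\asymp1/k$. By (5.9), $|h_k|\asymp\theta_k^2$. Finally, $g=h\nabla h+\nabla\phi$ and $\nabla\phi\to0$, so

$$\|g_k\|\asymp\theta_k^2\,\theta_k^{-3}\asymp k.\qquad\square$$

*Proof of Theorem* 5.2. Here $r\to\infty$ and $\sin\psi=o(r^{-3/2})$. Put

$$\Lambda=(\log r)^{-b},\qquad\omega^2=-\frac{d\phi}{dr}=\frac{(b-\frac12)(\log r)^{-b-1/2}}{r}.$$

Because $b>\frac12$, we have $\Lambda^2/r=o(\omega^2)$.

We first compute the bending of the valley. Since $\nabla h=W\cos\psi\,\nabla\psi+O(1/r)$, we have $\mu=(1+o(1))\sqrt r$ and $\tau^T\nabla\psi=O(r^{-5/2})$. Let dots denote derivatives at $s=0$ along the line $z+s\tau$. From $\Theta_\varrho=(1+o(1))\Lambda/r$ we obtain

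$$\dot\varrho=1+o(1),\qquad\dot\vartheta=(1+o(1))\Lambda/r.$$

Along any straight line, $\ddot\varrho=\varrho\dot\vartheta^2$ and $\varrho\ddot\vartheta=-2\dot\varrho\dot\vartheta$. Hence

$$\ddot\vartheta=-(2+o(1))\Lambda/r^2,\qquad\ddot\Theta=-(1+o(1))\Lambda/r^2,$$

and so

$$\tau^T\nabla^2h\,\tau=W\cos\psi\,\ddot\psi+O(r^{-2})=\pm(1+o(1))\Lambda/\sqrt r.$$

Since $\|\nabla^2h\|=O(r^{-1/2})$, every step with $\|p\|\le\bar\Delta$ satisfies

$$Q=\pm\big(\tfrac12+o(1)\big)\frac{\Lambda s^2}{\sqrt r}+O\Big(\frac{|v|}r\Big),\qquad Q_v=O\Big(\frac1r\Big),\qquad Q_s=O\Big(\frac\Lambda{\sqrt r}+\frac{|v|}r\Big). \tag{5.11}$$

For such steps we also have $\Phi_s=-(1+o(1))\omega^2$ and $\Phi_v=O(\omega^2/\sqrt r)$. Both $T$ and $T'$ are $O(r^{-3/2}\|p\|^3)$.

Consider an optimal step for any $\Delta\le\bar\Delta$. Since $q\le0$, $v$ is bounded. Lemma 5.4 applies to $q/\omega^2$ in the variables $(s/\bar\Delta,v/\omega)$, with $a_3=h/\omega+o(1)$. It gives

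$$\omega^2|s|+v^2=O(\mathrm{pred}).$$

By (5.11), $Q=o(\omega|s|+|v|)$, so $|vQ|+Q^2=o(\mathrm{pred})$. Also $\|p\|^3=O(|s|+v^2)$ and $r^{-3/2}=o(\omega^2)$, so $T$ and $T'$ are $o(\mathrm{pred})$. By (5.3), $\rho_k(\Delta)\to1$ uniformly for $\Delta\le\bar\Delta$. Therefore $\Delta_k=\bar\Delta$ for all large $k$.

For the accepted step, (5.4) now gives $\alpha=o(1)$ and then $h+v=O(1/r)$. Thus

$$h_{k+1}=\pm\big(\tfrac12+o(1)\big)\frac{\Lambda s^2}{\sqrt r}+O\Big(\frac1r\Big). \tag{5.12}$$

Since $r_{k+1}/r_k\to1$, both $h$ and $v$ are $O(\Lambda/\sqrt r)$ for large $k$. Consequently

$$q_s=\Phi_s+hQ_s=-(1+o(1))\omega^2<0.$$

By (5.4), $\alpha>0$ and $s>0$. So the step reaches the boundary, and $s\to\bar\Delta$. It follows that $r_k=(1+o(1))\bar\Delta k$. By (5.12),

$$\|g_k\|=|h_k|\mu_k+O(\omega_k^2)=\big(\tfrac12+o(1)\big)\bar\Delta^2(\log k)^{-b}.\qquad\square$$

The range of $b$ cannot be extended downward. With capped radii, part I of Theorem 2.3 rules out $\|g_k\|\asymp(\log k)^{-b}$ for every $b\le\frac12$.

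In all our examples the iterates are unbounded, as they must be for the bounded Hessian theory to fail. In the two explicit examples, $f_k$ does converge to $\inf f$. What fails, or takes exponentially long, is the gradient test by which the algorithm would stop.
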